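# Learning in Games with Arbitrary Feedback Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-agent learning when an adversary decides who receives gradient feedback in each round, subject only to serving every agent infinitely often. The agents have no messages, no clock and no shared randomness, and they do not observe each other's actions. We show that they can still learn Nash equilibria. Their mixed actions converge almost surely to an equilibrium in every concave game whose influence graph is strongly connected, with no monotonicity or stability assumption. Without connectivity, they converge to the equilibrium set in every monotone game and in every variationally stable game with a unique equilibrium. The gradients may be exact or carry additive noise of any known law. Both results come from a procedure that simulates a synchronous learning rule, using private random trembles to reveal whether anyone is behind. With exact gradients and nondegenerate interactions, a simulated step asymptotically costs $O(N)$ complete rounds of feedback, where $N$ is the number of agents. Strongly monotone games of this kind are therefore learned at a linear rate. Finally, we show that under Gaussian noise no rule succeeds in all concave games.

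## 1 Introduction

In multi-agent online learning, agents repeatedly play an unknown game, and each one adjusts its action using feedback about its own reward. This feedback is often lost. Zhou, Mertikopoulos, Athey, Bambos, Glynn and Ye [17] showed that equilibrium can still be reached if the set of informed agents is drawn independently in every round from a fixed law. Each agent rescales its gradients by its own reception probability, and play converges in every variationally stable game.

That argument uses the fact that all agents progress at steady rates. Losses caused by outages, congestion or jamming need not have this property. One agent may receive a million gradients while another receives none, and neither is told. An agent that keeps following its gradient then best-responds to a frozen opponent. By serving the agents in turn, the network can force best-response dynamics, which can cycle even in strongly monotone quadratic games.

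The fast agent should wait for the slow one. However, it does not know whether a slow agent exists, and no fixed waiting time is long enough. This raises the question behind [17]: how much regularity must feedback have for independent agents to reach equilibrium? We show that, for broad classes of games, it needs none.

### 1.1 Related Work

Earlier results leave this question open for three reasons.

**First**, they restrict the timing of feedback. The losses in [17] are i.i.d., as are those in its bandit counterpart for strictly monotone games [13]. Work on delayed feedback [1, 10, 16] restricts the size, growth or distribution of the delays. The closest result for deterministic schedules is due to Wang, Yi, Zavlanos and Johansson [14]. They assume that every agent updates once in every $B$ rounds and that the game is quasidominant, which is a weak-coupling condition. They obtain squared error $O(B^3\log(n/B)/n)$ after $n$ rounds.

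**Second**, the classical theory that allows unbounded gaps relies on conditions such as contraction in a weighted maximum norm [4]. For linear fixed-point iterations with arbitrary delays, such a condition is necessary [6]. Jaggard, Lutz, Schapira and Wright [11] prove non-convergence for a broad class of simple asynchronous game dynamics. They list the effect of asynchrony on uncoupled dynamics as a direction for future work.

**Third**, the classical search procedures that find equilibria without monotonicity [3, 7, 9, 15] give every agent feedback in every round.

We borrow several ideas. Advancing a local counter only after one's neighbors have caught up is the principle of Awerbuch's synchronizer [2], which uses messages. Search and signaling through actions appear in [3, 5, 9], and our connectivity condition is a relative of Young's interdependence [15]. We also use the extragradient method [12] and the quantization error of a probability law [8].

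### 1.2 Our Contributions

Our main tool is a way to detect a lagging agent through an unknown game. Each agent occasionally plays a uniformly random action, with a probability that falls very quickly as its counter grows. A laggard therefore makes the feedback of those it influences too spread out to be approximated by a few points. An agent waits until this spread disappears. This gives the following results.

1. **Simulation** (Theorem 4.3). In a connected game, the agents can simulate a synchronous uncoupled rule under every fair loss process.
2. **Convergence** (Theorems 4.4 and 4.5). Nash equilibria can be learned in all connected concave games. They can also be learned in all variationally stable games that are connected, monotone, or have a unique equilibrium.
3. **Rates** (Theorem 5.1). With exact gradients, the simulation asymptotically costs at most $14N$ epochs per step in connected regular games, including all connected quadratic games. An epoch is a period in which everyone is served.
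4. **A limit** (Theorem 5.3). Under Gaussian noise, connectivity cannot simply be dropped from the result on concave games.

To our knowledge, convergence under all fair loss processes was not known even for two-agent strongly monotone quadratic games. Our guarantees concern agents who all follow the rule. We make no claim about regret against arbitrary opponents.

## 2 Problem setup

### 2.1 Rewards and Equilibria

Each agent $i\in\mathcal N=\{1,\dots,N\}$ has a compact convex action set $\mathcal A_i\subset\mathbb R^{d_i}$. Passing to the affine hull, we assume that it has nonempty interior. The reward $r_i$ is defined on $\mathcal A=\prod_i\mathcal A_i$, and we write $v_i=\nabla_{a_i}r_i$. The field $v=(v_i)_i$ is $L$-Lipschitz, and $\|v_i\|\le V$. The agents know the action sets and the bounds $L,V$, but no reward function. Let

$$\mathcal A^*=\{a^*\in\mathcal A:\ \langle v(a^*),a-a^*\rangle\le0\ \text{ for all }a\in\mathcal A\}.$$

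We call these points the *solutions* of $v$. They are the fixed points of $a\mapsto\mathbf{Proj}_{\mathcal A}(a+\gamma v(a))$ for any $\gamma>0$, so they exist by Brouwer's theorem. The game is *concave* if each $r_i$ is concave in $a_i$. In that case $\mathcal A^*$ is the set of Nash equilibria.

### 2.2 Arbitrary Feedback Loss

Let $\mathcal F_{n-1}$ contain the whole history before round $n$, together with the adversary's randomness. Round $n$ proceeds as follows.

1. The adversary chooses an $\mathcal F_{n-1}$-measurable set of agents to *serve*.
2. Every agent draws an action $A_i^n$ from its current mixed action. The draws are independent given $\mathcal F_{n-1}$.
3. Every served agent observes $v_i(A^n)+\xi_i^n$. The others observe nothing.

The noise $\xi_i^n$ is a fresh independent draw from a law $\nu_i$ known to agent $i$. We impose no moment condition. The choice $\nu_i=\delta_0$ gives the exact gradients of the main model in [17].

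**Definition 2.1.** A loss process is *fair* if, almost surely, it serves every agent infinitely often.

An agent's *record* lists its own actions and observations in the rounds in which it was served, without round numbers. A *rule* is a measurable map from records to mixed actions.

**Definition 2.2.** The mixed actions *converge* to a set $\mathcal S$ if $\mathbb E[\operatorname{dist}(A^n,\mathcal S)\mid\mathcal F_{n-1}]\to0$ almost surely.

This is last-iterate convergence of the agents' strategies. By bounded convergence, it implies $\operatorname{dist}(A^n,\mathcal S)\to0$ in probability. By the martingale law of large numbers, it also implies $\frac1n\sum_{s\le n}\operatorname{dist}(A^s,\mathcal S)\to0$ almost surely.

### 2.3 Connected and Variationally Stable Games

**Definition 2.3.** Agent $j$ *influences* agent $i\ne j$, written $j\to i$, if $v_i$ differs at some two profiles that differ only in the action of $j$. The game, or its field, is *connected* if this directed graph is strongly connected.

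The influence may be arbitrarily weak, and it may be confined to a small unknown region far from equilibrium. Every concave game can be made connected by an arbitrarily small bilinear perturbation.

**Definition 2.4.** A field is *stable* if $\langle v(a),a-a^*\rangle\le0$ for every $a$ and every solution $a^*$. A game is *variationally stable* if its field is stable and its solutions are Nash equilibria.

This class contains the variationally stable games of [17]. It also contains all *monotone* games, in which $\langle v(a)-v(a'),a-a'\rangle\le0$ for all $a,a'$, and hence all bilinear zero-sum games.

## 3 Dispersion function and algorithm

All proofs are in the appendix.

### 3.1 Dispersion Function

**Definition 3.1.** The *dispersion* of a law $P$ at order $m$ is its quantization error

$$Q_m(P)=\inf_{1\le|S|\le m}\int\operatorname{dist}(g,S)\,dP(g).$$

As an infimum of linear functionals, $Q_m$ is concave. It is also 1-Lipschitz for the Wasserstein distance $W_1$. Concavity is what protects us from the adversary: mixing observations from different times cannot hide dispersion that is present at each of those times.

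**Lemma 3.2.** *Let $U$ be uniform on a compact convex set with distinct interior points $p,q$, and let $c>0$. There is $c'>0$ such that every $L$-Lipschitz map $f$ with $\|f(p)-f(q)\|\ge2c$ satisfies $Q_m(\operatorname{law}f(U))\ge c'/m$ for all $m$.*

A *batch* of agent $i$ is a run of $M$ consecutive services that begins after a stopping time. Let $P_n$ be the law of $v_i(A^n)$ given $\mathcal F_{n-1}$. Let $\bar P$ be the average of $P_n$ over the $M$ rounds of the batch.

**Lemma 3.3.** *For all $\eta,\beta>0$ there are a batch size $M_i(\eta,\beta)$ and an estimator $\hat P$, computed from the observations in the batch, such that $\mathbb P(W_1(\hat P,\bar P)>\eta)\le\beta$. This holds for every game, every profile of rules and every fair loss process.*

### 3.2 Tremble and Wait

A *base rule* is a learning rule designed for synchronous play. At step $t$, agent $i$ selects a mixed action $\pi_i^t$ with at most two atoms, as a function of its earlier inputs $g_i^1,\dots,g_i^{t-1}$. It then expects an input $g_i^t$ close to $v_i(\pi^t)$, the mean of $v_i$ under the product law $\pi^t$.

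Fix a dense sequence $z_i^1,z_i^2,\dots$ in each $\mathcal A_i$, and set

$$\alpha_k=\frac1{2k},\qquad \varepsilon_k=2^{-k^2-1},\qquad m_k=(k^2+3)^N.$$

---

**Algorithm 1:** Tremble and Wait (agent $i$)

For stages $k=1,2,\dots$, with $t=\lceil k/N\rceil$:

1. **Tremble.** In every round of the stage:
   - with probability $\varepsilon_k$, play a uniform point of $\mathcal A_i$;
   - with probability $\alpha_k2^{-l}$, play $z_i^l$, for each $l\ge1$;
   - otherwise, draw from $\pi_i^t$.
2. **Wait.** Collect batches until one *passes*, meaning that $Q_{m_k}(\hat P)\le6NV\varepsilon_k$.
3. **Read.** Collect one more batch. If $k=(t-1)N+1$, let $g_i^t$ be the mean of its $\hat P$.

The $r$-th batch of stage $k$ has size $M_i(V\varepsilon_k,2^{-k-r})$.

---

We call an agent's current stage its *counter*.

*Remark 1.* The two kinds of tremble have different jobs. Agent $j$ may influence $i$ only when the other agents take particular actions. The discrete trembles visit such actions while adding almost no dispersion. The uniform trembles of a laggard then create dispersion that agents who are up to date cannot produce.

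## 4 Almost sure convergence to Nash equilibria

The proof has three steps. To cover one-way influence, we work with groups of agents that become autonomous only in the limit. Fix a set $C\subset\mathcal N$ and a connected $L$-Lipschitz field $w$ on $\mathcal A_C=\prod_{i\in C}\mathcal A_i$, with $\|w_i\|\le V$. Assume that

$$e_n:=\mathbb E\Big[\sup_{y\in\mathcal A_C}\|v_C(y,A^n_{-C})-w(y)\|\ \Big|\ \mathcal F_{n-1}\Big]\to0\quad\text{a.s.}\tag{4.1}$$

In a connected game, we can take $C=\mathcal N$ and $w=v$, so that $e_n=0$. In the next two lemmas, influence refers to $w$.

### 4.1 Hearing a Laggard

**Lemma 4.1.** *Almost surely, there is a finite $k_0$ with the following property.*

**(S)** *Let $j\to i$, and consider a waiting batch of agent $i$ at a stage $k\ge k_0$. If throughout the batch all counters in $C$ are at most $k+N$ and the counter of $j$ is below $k$, then the batch does not pass.*

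The upper bound on the counters is needed because an agent that is far ahead rarely makes discrete trembles. The next lemma shows that this bound eventually holds by itself.

### 4.2 Keeping in Step

**Lemma 4.2.** *Suppose that (S) holds.*

1. *Whenever the largest counter in $C$ is at least $k_0+N$, the counters in $C$ differ by at most $N-1$.*
2. *While agent $i$ reads at a stage $k\ge k_0+N$, every $j\to i$ has its counter in $[k,k+N-1]$.*

This is why each step of the base rule lasts $N$ stages.

### 4.3 Main Convergence Results

**Theorem 4.3.** *Run Algorithm 1 with any base rule under any fair loss process, and assume (4.1). Almost surely, the counters in $C$ tend to infinity and eventually differ by at most $N-1$. Moreover, for all $i\in C$ and all large $t$,*

$$\|g_i^t-w_i(\pi_C^t)\|\le\frac{3NV}t+\sup_{n\ge t}e_n.$$

Once synchronized, the agents can conduct a joint search while almost always playing their current candidate.

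**Theorem 4.4.** *There is a base rule with the following property. Every connected concave game has a Nash equilibrium $a^*$ such that, under every fair loss process, the mixed actions of Algorithm 1 converge to $a^*$.*

In stable games no search is needed. The *extragradient base rule* plays pure actions $x_i^t$. With $\gamma=1/(2L)$, it is

$$x_i^{t+1}=\begin{cases}\mathbf{Proj}_{\mathcal A_i}(x_i^t+\gamma g_i^t),&t\text{ odd},\\ \mathbf{Proj}_{\mathcal A_i}(x_i^{t-1}+\gamma g_i^t),&t\text{ even}.\end{cases}\tag{4.2}$$

**Theorem 4.5.** *Consider a variationally stable game that is connected, or monotone, or has a unique equilibrium. Under every fair loss process, the mixed actions of Algorithm 1 with base rule (4.2) converge to $\mathcal A^*$.*

*Remark 2.* Without connectivity the counters need not stay close, because an agent that nobody influences never waits for anyone. The proof splits the game into connected layers and shows that each layer satisfies (4.1) once the earlier layers converge.

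## 5 Extensions: rates and limits

### 5.1 Linear Overhead in Regular Games

Arbitrary loss allows no rate in terms of rounds, so we count *epochs*. Each epoch ends as soon as every agent has been served since the previous one ended. Let $E_n$ be the number of epochs completed by round $n$.

Call a game *regular* if $v$ is continuously differentiable on $\mathcal A$ and each matrix $\partial v_i/\partial a_j$, $i\ne j$, is either identically zero or nowhere zero. All quadratic games are regular, including linear Cournot games and mixed extensions of polymatrix games. In regular games, small perturbations can replace the large trembles. Let $D=\operatorname{diam}\mathcal A$ and $\sigma_k=2^{-k^3}$.

---

**Algorithm 2:** Jitter and Wait (agent $i$, exact gradients, pure base rule)

For stages $k=1,2,\dots$, with $t=\lceil k/N\rceil$:

1. **Jitter.** In every round, play $(1-\sigma_k)x_i^t+\sigma_kU$ with a fresh uniform $U\in\mathcal A_i$.
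2. **Wait.** Collect batches, the $r$-th of size $2+\lceil k^{-2}\log_2r\rceil$, until all values in one batch lie within $2LD\sigma_k$ of its first value.
3. **Read.** Take one more observation. If $k=(t-1)N+1$, use it as $g_i^t$.

---

**Theorem 5.1.** *Run Algorithm 2 in a connected regular game under a fair loss process. Let $t_n$ be the smallest step index of any agent after round $n$. Almost surely:*

1. *$t_n\to\infty$, and the agents' step indices eventually differ by at most one;*
2. *$\|g_i^t-v_i(x^t)\|\le LD\,2^{-t^3}$ for all $i$ and all large $t$;*
3. *there is a finite random $K$ such that $t_n\ge E_n/(14N)-K\log n$ for all $n\ge2$.*

If the agents are always served together, an epoch supplies only one evaluation of $v$. The number of evaluations simulated is therefore optimal up to the factor $14N$ and the logarithmic term.

**Corollary 5.2.** *Use base rule (4.2) in Theorem 5.1. If the game is variationally stable, the realized actions satisfy $\operatorname{dist}(A^n,\mathcal A^*)\to0$ almost surely. If $\langle v(a)-v(a'),a-a'\rangle\le-\mu\|a-a'\|^2$ for some $\mu>0$ and all $a,a'$, then almost surely, for a finite random $K$ and all $n\ge2$,*

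$$\|A^n-a^*\|\le n^K\exp\Big(-\frac{\mu E_n}{150\,LN}\Big).$$

### 5.2 Some Structure Is Necessary

**Theorem 5.3.** *Let $N=3$, $\mathcal A_i=[-1,1]$ and $L=V=2$, and let the noise be standard Gaussian. For every profile of rules in the sense of Section 2.2, there are a concave game and a deterministic fair schedule under which $\operatorname{dist}(A^n,\mathcal A^*)$ does not tend to zero in probability.*

*Remark 3.* The proof uses a chain $1\to2\to3$. Agent 1 must settle on a point, in case a slow agent is trying to copy it. A slow agent 2 then sees too little of the game and can be made to reverse its action infinitely often. An even slower agent 3 cannot follow.

## 6 Concluding remarks

In connected concave games and in monotone games, independent agents can reach equilibrium as long as each of them keeps receiving some feedback. They need no statistical model of the losses, no bound on the gaps and no common source of time or randomness.

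Three limitations remain. Algorithm 1 establishes learnability but has no useful rate, while Algorithm 2 needs exact gradients at rapidly growing precision. The noise must be additive with a known law. Finally, Theorem 4.5 does not cover variationally stable games that are at once disconnected, non-monotone and have several equilibria. We do not know whether that remaining class can be learned.

## References

[1] R. Ao, S. Cen, Y. Chi. Asynchronous gradient play in zero-sum multi-agent games. *ICLR*, 2023.

[2] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 1985.

[3] Y. Babichenko. Completely uncoupled dynamics and Nash equilibria. *Games and Economic Behavior*, 2012.

[4] D. Bertsekas, J. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[5] E. Boursier, V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

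[6] D. Chazan, W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 1969.

[7] D. Foster, H. P. Young. Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 2006.

[8] S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[9] S. Hart, A. Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. *Games and Economic Behavior*, 2006.

[10] A. Héliou, P. Mertikopoulos, Z. Zhou. Gradient-free online learning in continuous games with delayed rewards. *ICML*, 2020.

[11] A. Jaggard, N. Lutz, M. Schapira, R. Wright. Dynamics at the boundary of game theory and distributed computing. *ACM Transactions on Economics and Computation*, 2017.

[12] G. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 1976.

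[13] W. Liu, J. Lei, P. Yi, Y. Hong. No-regret learning for repeated non-cooperative games with lossy bandits. arXiv:2205.06968.

[14] Z. Wang, X. Yi, M. Zavlanos, K. Johansson. First- and zeroth-order learning in asynchronous games. arXiv:2508.09111.

[15] H. P. Young. Learning by trial and error. *Games and Economic Behavior*, 2009.

[16] Z. Zhou, P. Mertikopoulos, N. Bambos, P. Glynn, C. Tomlin. Countering feedback delays in multi-agent learning. *NeurIPS*, 2017.

[17] Z. Zhou, P. Mertikopoulos, S. Athey, N. Bambos, P. Glynn, Y. Ye. Learning in games with lossy feedback. *NeurIPS*, 2018.

# Appendix

## A Auxiliary results

The first lemma is the standard analysis of the extragradient method [12], with errors included.

**Lemma A.1.** *Let $w$ be a stable $L$-Lipschitz field with solution set $\mathcal S$. Run (4.2), and put $\rho_t=\|g^t-w(x^t)\|$.*

1. *If $\rho_t\to0$, then $\operatorname{dist}(x^t,\mathcal S)\to0$ and $x^{t+1}-x^t\to0$.*
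2. *If $w$ is $\mu$-strongly monotone with solution $a^*$ and $\rho_t=O(2^{-t^3})$, then $\|x^t-a^*\|=O(e^{-3\mu t/(32L)})$.*

*Proof.* Write $\bar y=\mathbf{Proj}(y+\gamma w(y))$ and $\Phi=\Phi(y)=\mathbf{Proj}(y+\gamma w(\bar y))$. For any feasible $a$, add the projection inequalities $\langle y+\gamma w(\bar y)-\Phi,a-\Phi\rangle\le0$ and $\langle y+\gamma w(y)-\bar y,\Phi-\bar y\rangle\le0$. This gives

$$\|\Phi-a\|^2\le\|y-a\|^2-\|y-\bar y\|^2-\|\Phi-\bar y\|^2+2\gamma\langle w(\bar y),\bar y-a\rangle+2\gamma\langle w(\bar y)-w(y),\Phi-\bar y\rangle.$$

The last term is at most $\frac14\|y-\bar y\|^2+\|\Phi-\bar y\|^2$. Hence

$$\|\Phi(y)-a\|^2\le\|y-a\|^2-\tfrac34\|y-\bar y\|^2+2\gamma\langle w(\bar y),\bar y-a\rangle.\tag{A.1}$$

For odd $t$, nonexpansiveness of the projection gives $\|x^{t+2}-\Phi(x^t)\|\le\gamma(\rho_t+\rho_{t+1})$.

For part 1, let $d=\operatorname{dist}(\cdot,\mathcal S)$. By (A.1) and stability, $d(\Phi(y))\le d(y)$, strictly when $y\notin\mathcal S$. Given $\eta>0$, compactness yields $c>0$ such that $d(\Phi(y))\le d(y)-c$ whenever $d(y)\ge\eta$. The errors are eventually below $\min(c/2,\eta)$. From then on, along odd $t$, the distance falls by at least $c/2$ when it is at least $\eta$, and otherwise stays below $2\eta$. Thus $d(x^t)\to0$ along odd $t$. Since $\bar y=\Phi(y)=y$ on $\mathcal S$, continuity gives the remaining claims.

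For part 2, $\langle w(\bar y),\bar y-a^*\rangle\le-\mu\|\bar y-a^*\|^2$ and $\mu\le L$. So (A.1) gives $\|\Phi(y)-a^*\|^2\le(1-\frac{3\mu}{8L})\|y-a^*\|^2$. Summing the errors proves the bound for odd $t$. For those $t$ we also have $\|x^{t+1}-a^*\|\le\frac32\|x^t-a^*\|+\gamma\rho_t$, which covers the even indices. ∎

**Lemma A.2.** *Let $v$ be a stable field that is connected, or monotone, or has a unique solution. There are a partition $C_1,\dots,C_s$ of $\mathcal N$ and connected stable fields $w^l$ on $\mathcal A_{C_l}$, with solution sets $\mathcal S_l$, such that*

$$v_{C_l}(a)=w^l(a_{C_l})\quad\text{whenever }a_{C_m}\in\mathcal S_m\text{ for all }m<l.$$

*In particular, $\prod_l\mathcal S_l\subset\mathcal A^*$.*

*Proof.* We use induction on $N$. A connected field needs only one layer. Otherwise, let $C_1$ be a strongly connected component with no incoming edge. Then $v_{C_1}(a)=w^1(a_{C_1})$ for a connected field $w^1$.

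For $y\in\mathcal S_1$, let $v^y=v_{-C_1}(y,\cdot)$. This field has a solution, and each of its solutions $z$ gives $(y,z)\in\mathcal A^*$. Applying stability of $v$ at profiles $(y',z)$ and $(y,z')$ shows that $w^1$ and $v^y$ are stable.

If $v$ has a unique solution, then $y$ and $z$ are unique, and we apply the induction hypothesis to $v^y$.

If $v$ is monotone, so is $v^y$, and it suffices to show that $v^y$ does not depend on $y\in\mathcal S_1$. Any $y,y'\in\mathcal S_1$ satisfy $\langle w^1(y)-w^1(y'),y-y'\rangle\ge0$. Monotonicity of $v$ therefore gives

$$\langle v^y(z)-v^{y'}(z'),z-z'\rangle\le0\quad\text{for all }z,z'.$$

Take $z$ interior, put $z'=z-\tau u$, divide by $\tau$ and let $\tau\downarrow0$. Since $u$ is arbitrary, $v^y(z)=v^{y'}(z)$. Continuity extends this to all $z$. ∎

## B Dispersion function and algorithm

**Proof of Lemma 3.2.** Choose $0<\rho\le c/(2L)$ so that the balls of radius $\rho$ around $p$ and $q$ lie in the domain. For $\|y\|\le\rho$, consider the curve

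$$\tau\mapsto f(p+y+\tau(q-p)),\qquad\tau\in[0,1].$$

Its endpoints are at least $c$ apart, and it is $\Lambda$-Lipschitz with $\Lambda=L\|p-q\|$.

Let $|S|\le m$, and project onto the line through the endpoints. The curve covers an interval of length at least $c$. The $c/(4m)$-neighborhood of $S$ covers length at most $c/2$. So the curve lies outside this neighborhood for a set of $\tau$ of measure at least $c/(2\Lambda)$. Its average distance to $S$ is therefore at least $c^2/(8m\Lambda)$.

Now take $y$ uniform on the ball and $\tau$ uniform on $[0,1]$. The point $p+y+\tau(q-p)$ has density at most a constant times that of $U$, and this constant does not depend on $f$, $S$ or $m$. ∎

**Proof of Lemma 3.3.** The set $\mathcal P$ of laws on the closed ball of radius $V$ is compact for $W_1$. The map $P\mapsto P*\nu_i$ is injective on $\mathcal P$. Indeed, the characteristic function of $\nu_i$ is nonzero near the origin, and that of a compactly supported law is real-analytic.

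The pairs $P,P'\in\mathcal P$ with $W_1(P,P')\ge\eta$ form a compact set. Hence there are $c>0$ and continuous functions $\phi_1,\dots,\phi_J$, bounded by one, such that every such pair satisfies

$$\max_l\Big|\int\phi_l\,d(P*\nu_i)-\int\phi_l\,d(P'*\nu_i)\Big|\ge3c.$$

Service in round $n$ is decided by $\mathcal F_{n-1}$, so the observation in that round has conditional law $P_n*\nu_i$. By the Azuma–Hoeffding inequality, with probability at least $1-2Je^{-Mc^2/2}$, the empirical mean of every $\phi_l$ differs from $\int\phi_l\,d(\bar P*\nu_i)$ by less than $c$.

Fix a dense sequence in $\mathcal P$. Let $\hat P$ be its first element whose corresponding integrals are within $2c$ of all the empirical means, or a default law if there is none. On the event above such an element exists, and its integrals differ from those of $\bar P$ by less than $3c$. Thus $W_1(\hat P,\bar P)<\eta$. It remains to take $M$ large. ∎

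## C Almost sure convergence to Nash equilibria

The failure probabilities $2^{-k-r}$ are summable. By Borel–Cantelli, almost surely all but finitely many batches are *accurate*, meaning that $W_1(\hat P,\bar P)\le V\varepsilon_k$. We work on this event and on the event $e_n\to0$. Note that every round $n$ of stage $k$ satisfies $n\ge k$.

**Proof of Lemma 4.1.** Fix an edge $j\to i$. By continuity, there are interior points $p,q\in\mathcal A_j$, a number $c>0$, and a profile $b$ of $C\setminus\{j\}$ with coordinates in the fixed dense sequences, such that

$$\|w_i(p,b)-w_i(q,b)\|\ge4c.$$

Consider a round $n$ of a batch as in (S). Given $\mathcal F_{n-1}$, the following three events are independent.

- The agents in $C\setminus\{j\}$ play $b$. This has probability at least $c_1(k+N)^{-N}$, where $c_1>0$ does not depend on $k$.
- The agents outside $C$ play a profile with $\sup_y\|v_C(y,A^n_{-C})-w(y)\|\le c$. For large $k$, this has probability at least $1/2$ by Markov's inequality.
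- Agent $j$ makes a uniform tremble. This has probability at least $\varepsilon_{k-1}$.

On the first two events, the map $f=v_i(\cdot,A^n_{-j})$ satisfies $\|f(p)-f(q)\|\ge2c$. Condition on $A^n_{-j}$ and apply Lemma 3.2 to obtain

$$Q_{m_k}(P_n)\ge\frac{c_2\,\varepsilon_{k-1}}{(k+N)^Nm_k}=\frac{c_2\,2^{2k-1}}{(k+N)^N(k^2+3)^N}\,\varepsilon_k,$$

with $c_2>0$ independent of $k$. For large $k$, the right side exceeds $7NV\varepsilon_k$. By concavity, so does $Q_{m_k}(\bar P)$. An accurate batch therefore does not pass. There are finitely many edges and finitely many inaccurate batches, which proves (S). ∎

**Proof of Lemma 4.2.** Let $H\ge k_0+N$, and consider the first round in which some agent $i_0\in C$ has counter $H$. All batches completed earlier were run while every counter in $C$ was below $H$.

Suppose that agent $i$ now has counter at least $H-l+1$, where $1\le l\le N-1$. It has then passed a batch at stage $k=H-l\ge k_0$, during which all counters were at most $k+N$. By (S), every $j\to i$ now has counter at least $H-l$.

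Every member of $C$ has a directed path of length at most $N-1$ to $i_0$. By induction along these paths, all counters are at least $H-N+1$. Counters never decrease, so part 1 follows.

If agent $i$ is at a stage $k\ge k_0+N$, part 1 bounds every counter by $k+N-1$. Thus (S) applies to the batch that passes, and every $j\to i$ has reached stage $k$ before $i$ reads. ∎

**Proof of Theorem 4.3.** Suppose that the counters in $C$ are bounded. They are then eventually constant. Let $i$ have the smallest final counter, say $k$. By fairness, $i$ completes infinitely many waiting batches at stage $k$, and none passes.

Each member of $C$ now has a fixed mixed action. Except with probability at most $2\varepsilon_k$, it plays one of its two base atoms or one of its first $k^2+1$ dense points. Let $S$ be the set of values of $w_i$ on the resulting profiles. Then $|S|\le m_k$ and

$$\int\operatorname{dist}(g,S)\,dP_n(g)\le4NV\varepsilon_k+e_n.$$

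Since $e_n\to0$, every sufficiently late accurate batch passes. This is a contradiction. So the largest counter tends to infinity, and by Lemma 4.2 all counters do, eventually within $N-1$ of each other.

Now let $k=(t-1)N+1$ be large. While $i$ reads at stage $k$, it and all agents that influence it are at step $t$, by Lemma 4.2. Each of them trembles with probability at most $\alpha_k+\varepsilon_k\le1/k$. The remaining members of $C$ do not affect $w_i$. So in each round of the batch, the mean of $P_n$ is within $2NV/k+e_n$ of $w_i(\pi_C^t)$. Estimation adds at most $V\varepsilon_k\le V/k$. Since $n\ge k\ge t$, the bound follows. ∎

**Proof of Theorem 4.4.** By Theorem 4.3, it suffices to build a base rule with $\pi^t\to\delta_{a^*}$ whenever its inputs have error at most $3NV/t$ for all large $t$.

The rule runs in phases $\ell=1,2,\dots$, whose lengths are fixed in advance. During a phase, each agent keeps a fixed *standing action* $y_i$, which is arbitrary in the first phase.

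*Queries.* To evaluate $v$ at a profile $x$, of which each agent needs to know only its own coordinate, the agents spend $N+1$ steps playing

$$\pi_i=(1-\tau)\delta_{y_i}+\tau\delta_{x_i},\qquad\tau=0,\tfrac1{N\ell},\tfrac2{N\ell},\dots,\tfrac1\ell.$$

The mean $v_i(\pi)$ is a polynomial in $\tau$ of degree at most $N$, and its value at $\tau=1$ is $v_i(x)$. Lagrange extrapolation recovers this value and multiplies the input errors by at most a known constant $\Lambda_\ell$. Begin the phase by playing $y$ until $3NV\Lambda_\ell/t\le1/\ell$. For all large $\ell$, every query in phase $\ell$ is then answered with error at most $1/\ell$.

*Sharing an objection.* Suppose that each agent holds a bit. Fix an enumeration of a countable dense set of triples $(j,z,z_j')$, with $j\in\mathcal N$, $z\in\mathcal A$ and $z_j'\in\mathcal A_j$. A *sweep* makes two queries for each of the first $\ell$ triples. The first query is $z$. The second is $(z_j',z_{-j})$ if the bit of $j$ is one, and $z$ otherwise. An agent whose two answers differ by more than $2/\ell$ sets its own bit to one.

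Let $\ell$ be large. If all bits are zero, they stay zero. Moreover, each edge $j\to i$ has a triple in the list at which $v_i$ changes by more than $4/\ell$. So a sweep carries a one across every edge. By connectivity, after $N$ sweeps every agent knows whether any bit was initially one.

*Search.* Fix a continuous surjection $\chi:[0,1]\to\mathcal A$, such as a Peano curve followed by projection. Define

$$R_i(a)=\|a_i-\mathbf{Proj}_{\mathcal A_i}(a_i+v_i(a))\|,\qquad R=\max_iR_i.$$

The function $R$ is $(L+2)$-Lipschitz and vanishes exactly on $\mathcal A^*$. For phase $\ell$, fix a finite grid in $[0,1]$ such that each $s$ has a grid point $s'\le s$ with $(L+2)\|\chi(s)-\chi(s')\|\le1/\ell$.

For each grid point $s$, the agents query $\chi(s)$. Agent $i$ objects if its estimate of $R_i(\chi(s))$ exceeds $2/\ell$, and the objections are shared as above. Each agent then takes the least grid point $s_\ell$ at which it holds no objection, or $0$ if there is none. It uses $\chi_i(s_\ell)$ as its next standing action. Nothing else is carried between phases, so early errors have no lasting effect.

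Let $s^*=\min\{s:\chi(s)\in\mathcal A^*\}$. For large $\ell$ the agents agree on $s_\ell$, and nobody objects to the grid point assigned to $s^*$. Hence

$$s_\ell\le s^*\qquad\text{and}\qquad R(\chi(s_\ell))\le3/\ell.$$

Every limit point of $(s_\ell)$ is thus a zero of $R\circ\chi$ that is at most $s^*$. So $s_\ell\to s^*$. In phase $\ell$, each agent puts mass at least $1-1/\ell$ on its standing action. Therefore $\pi^t\to\delta_{a^*}$ with $a^*=\chi(s^*)$. ∎

**Proof of Theorem 4.5.** Take the layers of Lemma A.2. We show by induction that the mixed actions of $C_l$ converge to $\mathcal S_l$. For the pair $(C_l,w^l)$,

$$e_n\le L\sum_{m<l}\mathbb E[\operatorname{dist}(A^n_{C_m},\mathcal S_m)\mid\mathcal F_{n-1}]\to0\quad\text{a.s.}$$

By Theorem 4.3, the base actions of $C_l$ follow (4.2) for $w^l$ with vanishing errors. By Lemma A.1, they approach $\mathcal S_l$ and their successive differences vanish. The step indices in $C_l$ tend to infinity and eventually differ by at most one, and the tremble probabilities vanish. This completes the induction. The theorem follows from $\prod_l\mathcal S_l\subset\mathcal A^*$. ∎

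## D Proofs for the extensions

**Proof of Theorem 5.1.** *A small-ball bound.* We first show that there is a constant $K_*$ such that, for each edge $j\to i$,

$$\mathbb P\big(\|v_i((1-\sigma)x+\sigma U,a_{-j})-g\|\le\theta\big)\le K_*\theta/\sigma.\tag{D.1}$$

Here $U$ is uniform on $\mathcal A_j$, and $x\in\mathcal A_j$, $a_{-j}$, $g$, $\theta>0$ and $\sigma\in(0,1]$ are arbitrary.

By compactness, there is $c>0$ such that at every profile some entry of $\partial v_i/\partial a_j$ has modulus at least $2c$. By uniform continuity, there is $\rho>0$ such that entries vary by at most $c$ over distance $\rho$. Cut $\mathcal A_j$ into finitely many convex pieces of diameter at most $\rho$.

As $U$ ranges over one piece, some coordinate of $v_i$ is monotone in some coordinate of $U$, with slope at least $c\sigma$ in modulus. Within that piece, each line in this coordinate direction meets the event in (D.1) in length at most $2\theta/(c\sigma)$. Fubini's theorem gives (D.1).

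*Synchronization.* Suppose that $i$ is at stage $k$ and that $j\to i$ has a smaller counter. By (D.1), each observation after the first in a batch lies within $2LD\sigma_k$ of the first with conditional probability at most $2LDK_*\sigma_k/\sigma_{k-1}$. For large $k$, this is at most $2^{-2k^2}$. So the probability that batch $r$ passes while $j$ lags throughout is at most $2^{-2k^2}r^{-2}$. By Borel–Cantelli, (S) holds almost surely, and Lemma 4.2 applies.

Next consider a period in which all counters are at least $k$ and no step index changes. Every profile played in this period is within $D\sigma_k$ of one fixed profile. Hence every stage-$k$ waiting batch contained in the period passes. In particular, the counters cannot all be eventually constant. Together with Lemma 4.2, this proves part 1.

Part 2 follows from Lemma 4.2(2) and Lipschitz continuity, because the reading for step $t$ takes place at a stage $k\ge t$.

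*Counting epochs.* Write $h_i$ for the counters and $h=\min_ih_i$, and define

$$\Psi=h+\sum_i\lceil h_i/N\rceil.$$

By Lemma 4.2, the counters never differ by more than $k_0+N$. So $\Psi\le2h+K_0$ at all times, for a finite random $K_0$.

Fix $n\ge2$. Up to round $n$, a batch at stage $k$ has size at most $M_k=2+\lceil k^{-2}\log_2n\rceil$. Group the epochs into consecutive *windows*, where a window that starts with $h=k$ consists of $2M_k+1$ epochs.

In every window completed by round $n$, $\Psi$ increases by at least one. This is clear if some step index changes. Otherwise, each agent at stage $k$ has enough services to finish its current batch, pass a new one and read, so $h$ increases.

The $l$-th window therefore starts with smallest counter $k_l\ge\max\{1,(l-K_0)/2\}$. Let $W$ be the index of the first window that is not completed by round $n$. Then

$$E_n\le\sum_{l\le W}\Big(7+\frac{2\log_2n}{k_l^2}\Big)\le7W+K_1\log n,$$

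where $K_1$ depends only on $K_0$. Since $t_n\ge k_W/N\ge(W-K_0)/(2N)$, part 3 follows. ∎

**Proof of Corollary 5.2.** At step $t$, an agent's action is within $D2^{-t^3}$ of its base action. Combine Theorem 5.1 with Lemma A.1, and use $3/(32\cdot14)>1/150$. ∎

**Proof of Theorem 5.3.** Suppose that some profile of rules converges in probability in all the stated games, under all deterministic fair schedules.

*Step 1: an agent that could be copied must settle.* Let $j\in\{1,2\}$. Suppose that $v_1,\dots,v_j$ are 1-Lipschitz functions of $a_1$ alone, bounded by one, with $v_1$ nonincreasing. Fix a schedule that serves agents $1,\dots,j$ infinitely often. The law of their play does not depend on the other agents. We claim that $A_j^n$ converges in $L^1$.

If not, there are $c>0$ and rounds $p_1<q_1<p_2<q_2<\cdots$ with $\mathbb E|A_j^{p_l}-A_j^{q_l}|\ge c$. Set $v_{j+1}=a_j-a_{j+1}$, and serve agent $j+1$ exactly in the rounds $q_l$. If $j=1$, set $v_3=0$ and serve agent 3 in every round.

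Every equilibrium has $a_{j+1}=a_j$, so $\mathbb E|A_{j+1}^n-A_j^n|\to0$. Agent $j+1$ uses the same mixed action in rounds $p_l$ and $q_l$. Hence $(A_j^{p_l},A_{j+1}^{p_l})$ and $(A_j^{p_l},A_{j+1}^{q_l})$ have the same law. It follows that

$$\mathbb E|A_j^{p_l}-A_j^{q_l}|\le\mathbb E|A_j^{p_l}-A_{j+1}^{p_l}|+\mathbb E|A_{j+1}^{q_l}-A_j^{q_l}|\to0.$$

This contradiction proves the claim.

*Step 2: agent 2 can be kept from settling.* Write $(u,f)$ for the game with $v_1=u(a_1)$, $v_2=f(a_1)$ and $v_3=0$. It is concave when $u$ is nonincreasing. Serve agents 1 and 3 in every round.

Because the noise is Gaussian, the laws of the first $n$ rounds under two fields $v,v'$ and a common schedule have relative entropy at most $\frac n2\sup_a\|v(a)-v'(a)\|^2$. By Pinsker's inequality, small changes of $(u,f)$ change these laws little in total variation.

We construct functions $u_t,f_t$, nondegenerate closed intervals $I_t$, and a schedule for agent 2 up to a round $n_t$. We maintain that $u_t$ is nonincreasing with zero set $I_t$, and that $f_t=0$ on $I_t$. Start with $u_0=f_0=0$, $I_0=[-1,1]$ and $n_0=0$.

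By Step 1, under $u_t$ the actions $A_1^n$ converge in $L^1$ to a random variable $X$. Choose an open interval $J\subset I_t$ with $\mathbb P(X\in J)\le1/20$. Choose nondegenerate closed intervals $J'\subset J$ and $I_{t+1}\subset\operatorname{int}J'$. Let $\phi:[-1,1]\to[0,1]$ be Lipschitz, zero on $I_{t+1}$ and one outside $J'$.

Pick rounds $n_t<q_1<q_2<\cdots$ so sparse that

$$\mathbb P(A_1^{q_l}\in J'\text{ for some }l)\le1/10,$$

and provisionally serve agent 2 in these rounds. With $s=(-1)^t$ and a small $\eta>0$, put

$$f'=f_t+s\eta,\qquad f_{t+1}=f_t+s\eta\phi.$$

Every equilibrium of $(u_t,f')$ has $a_1\in I_t$, and hence $a_2=s$. So $\mathbb EA_2^n\to s$ in that game.

For small $\eta$, the first $n_t$ rounds of $(u_t,f')$ and $(u_t,f_{t+1})$ can be coupled to agree except with probability $1/10$. After that, the two processes continue to agree unless some $A_1^{q_l}$ lies in $J'$. Their laws are thus within $1/5$ in total variation. So there is $n_{t+1}\ge q_1$ with

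$$s\,\mathbb EA_2^{n_{t+1}}>1/2\quad\text{in the game }(u_t,f_{t+1}).$$

Keep the schedule up to round $n_{t+1}$. For a small $\eta'>0$, set

$$u_{t+1}(a)=u_t(a)+\eta'\big(\mathbf{Proj}_{I_{t+1}}(a)-a\big).$$

This function is nonincreasing with zero set $I_{t+1}$.

In this construction, take $\eta$ and then $\eta'$ small enough that both increments have supremum norm and Lipschitz constant at most $2^{-t-2}$. Require also that they change the laws of the first $n_t$ and the first $n_{t+1}$ rounds, respectively, by at most $2^{-t}/100$ in total variation.

The limits $u,f$ then satisfy the assumptions of Step 1, and the resulting schedule is fair. In the game $(u,f)$, the law of the first $n_{t+1}$ rounds is within $4/100$ of its law in $(u_t,f_{t+1})$. Hence $(-1)^t\,\mathbb EA_2^{n_{t+1}}>1/4$ for every $t$. So $A_2^n$ does not converge in $L^1$, which contradicts Step 1 with $j=2$. ∎
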